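# The Price of Projection in Sufficient Dimension Reduction via Inverse Conditional Mean Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Li (2026) estimate the central subspace for a $q$-variate response by a tuning-free projection matrix or by a kernel matrix, and prove the same rate $\sqrt{p/n}$ for both. We determine how much worse the projection estimator can be. Consider single-index models with an atomless response and sub-Gaussian predictors satisfying the linearity condition, in which the Gaussian kernel at its best bandwidth has noise-to-signal ratio at most $N$. For $p$ and $N$ above fixed constants and for every $q$, the worst-case sample size of the projection estimator is

$$p\exp\big\{\Theta\big(\log N+q^{1/4}(\log N)^{3/4}\big)\big\}.$$

It equals $pN^{4+o(1)}$ when $q=o(\log N)$. In particular, there are models with normal predictors in which the Gaussian kernel with bandwidth one has risk $O(p/n)$ uniformly in $q$, while the projection estimator needs $p\exp(cq^{1/4})$ observations. The exponent $1/4$ is the largest possible when $N$ is bounded. The same bounds hold for the population eigenvalues of the second-order matrices under the constant variance condition.

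## 1 Introduction

Let $X\in\mathbb R^p$ be a predictor and $Y\in\mathbb R^q$ a response. Sufficient dimension reduction seeks the central subspace, the smallest subspace such that $Y$ depends on $X$ only through the projection of $X$ onto it. Sliced inverse regression (Li 1991) estimates this subspace from $E(X\mid Y)$. Slicing is avoided by cumulative slicing (Zhu, Zhu and Feng 2010) and, for multivariate responses, by the martingale difference divergence matrix (Lee and Shao 2018; Mai et al. 2023).

Liu, Zhang and Li (2026), hereafter LZL, propose two inverse conditional mean independence (ICMI) matrices. For centred $X$ and independent copies $(X_i,Y_i)$, these are

$$\Lambda_{\rm PR}=-E\{X_1X_2^T\operatorname{ang}(Y_1-Y_3,Y_2-Y_3)\},\qquad \Lambda_K=E\{X_1X_2^TK(Y_1-Y_2)\}.$$

The first averages over one-dimensional projections of $Y$ and has no tuning parameter. The second requires a kernel, such as $K_\gamma(y)=\exp(-\|y\|^2/\gamma)$.

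Theorems 3 and 6 of LZL give both estimators the rate $\sqrt{p/n}$, with no dependence on $q$. Yet in their Example 3 the error of the projection estimator can be more than twice that of the Gaussian kernel with $\gamma=1$. They leave this unexplained, and they note that the connection between the two classes remains to be explored.

This raises the following question. If some Gaussian kernel finds the central subspace easily, how many observations can the projection estimator need? We measure ease by the noise-to-signal ratio of the kernel, which is the root mean square of $K_\gamma(Y_1-Y_2)$ divided by the nonzero eigenvalue of the kernel matrix. Suppose that the best ratio is at most $N$, and put

$$\rho=\rho(q,N)=q^{1/4}(\log N)^{3/4}.$$

For atomless responses and sub-Gaussian predictors, we prove that the eigenvalue of $\Lambda_{\rm PR}$ is at least $N^{-4}e^{-C\rho}$. We then construct models showing that each of the two factors is needed. For single-index models under the linearity condition, with $p$ and $N$ large enough, this determines the logarithm of the worst-case sample size per predictor up to a constant factor.

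Earlier lower bounds for inverse regression concern a scalar response and the roles of $p$, the signal strength and the structural dimension (Lin, Zhao and Liu 2018; Lin et al. 2021; Huang, Tian and Lin 2023). The closest work on the dimension of a kernel's argument concerns testing. Kim, Balakrishnan and Wasserman (2020) relate the angle statistic to mean tests in high dimension. Zhu et al. (2020) and Yan and Zhang (2023) show that distance and kernel statistics mainly detect low-order moments. The latter obtain thresholds polynomial in the dimension, for each fixed moment order, when $\gamma$ is proportional to the dimension. Li and Yuan (2019) prove that tuned Gaussian kernels are optimal against smooth alternatives in fixed dimension.

Sejdinovic et al. (2013) identify each distance-based measure with a kernel measure, but that kernel depends on the distance. Niles-Weed and Shkrob (2026) study the loss caused by projecting Wasserstein distances. To our knowledge, neither the superpolynomial separation below nor its matching converse has appeared before.

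Section 2 defines the estimators and bounds their risks. Section 3 gives the upper bound on the price of projection, and Section 4 the lower bound. Section 5 treats other kernels and the second-order matrices, and Section 6 is a discussion. Proofs are in the Appendix.

## 2 ICMI matrices

### 2.1 Methodology

Throughout, $p\ge2$ and the law of $Y$ has no atoms. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

Let $\tilde X_i=X_i-\bar X$ and $\hat\Sigma=n^{-1}\sum_i\tilde X_i\tilde X_i^T$. The sample matrices of LZL are

$$\hat\Lambda_{\rm PR}=-\frac1{n^3}\sum_{i,j,k}\tilde X_i\tilde X_j^T\operatorname{ang}(Y_i-Y_k,Y_j-Y_k),\qquad \hat\Lambda_K=\frac1{n^2}\sum_{i,j}\tilde X_i\tilde X_j^TK(Y_i-Y_j).$$

An angle involving a zero vector is read as zero. The kernel $K$ is real and positive semidefinite, with $K(0)=1$. Let $\hat\beta_{\rm PR}$ and $\hat\beta_K$ be leading eigenvectors of $\hat\Sigma^{-1}\hat\Lambda_{\rm PR}$ and $\hat\Sigma^{-1}\hat\Lambda_K$, defined arbitrarily if $\hat\Sigma$ is singular. Both are affine equivariant in $X$, so we work on the scale where $EX=0$ and $\operatorname{Cov}(X)=I_p$.

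For a scalar $U$ with mean zero and finite variance, jointly distributed with $Y$, define

$$\lambda_{\rm PR}(U)=-E\{U_1U_2\operatorname{ang}(Y_1-Y_3,Y_2-Y_3)\},\qquad\lambda_K(U)=E\{U_1U_2K(Y_1-Y_2)\}.$$

Both are nonnegative. The noise level and the noise-to-signal ratio of $K$ are

$$\sigma_K=\|K(Y_1-Y_2)\|_2,\qquad \nu_K(U)=\sigma_K/\lambda_K(U).$$

For the Gaussian kernel $K_\gamma$ we use the subscript $\gamma$, and we set

$$\nu(U)=\inf_{\gamma>0}\nu_\gamma(U).$$

Comparing kernels by a ratio of signal to noise is standard in testing (Gretton et al. 2012).

### 2.2 Risk bounds

**Condition 1.** For a fixed $C_0\ge1$, $\|v^TX\|_r\le C_0\sqrt r$ for all unit vectors $v$ and all $r\ge1$.

**Condition 2.** There is a unit vector $\beta$ such that, with $Z=\beta^TX$, the response $Y$ is independent of $X$ given $Z$, and $E(X\mid Z)=\beta Z$.

Under Condition 2, $\Lambda_{\rm PR}=\lambda_{\rm PR}(Z)\beta\beta^T$ and $\Lambda_K=\lambda_K(Z)\beta\beta^T$. We omit the argument when it is $Z$. The risk of an estimator is

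$$R(\hat\beta)=E\sin^2\angle(\hat\beta,\beta),$$

which is half the mean square of the distance used by LZL. The positive constants $c,C$ may change from line to line. They never depend on $n$, $p$, $q$, $N$ or the kernel.

**Theorem 1.** *Assume Conditions 1–2 and $\lambda_K>0$. Let $B$ be either $\log(e/\lambda_K)$ or any constant with $E(\|X\|^2\mid Y)\le Bp$ almost surely. Then*

$$R(\hat\beta_K)\le CB\,\nu_K\,p/n.$$

**Theorem 2.** *Assume Conditions 1–2 and $\lambda_{\rm PR}>0$. Then*

$$R(\hat\beta_{\rm PR})\le Cp/(n\lambda_{\rm PR}).$$

In both theorems $C$ depends only on $C_0$. The bound of LZL is on the absolute error of $\hat\Lambda_K$, so it controls the eigenvector only when $n\gg p/\lambda_K^2$. Theorem 1 shows that a tiny eigenvalue is harmless if $\sigma_K$ is equally tiny.

## 3 Upper bound on the price of projection

**Theorem 3.** *Let $Y\in\mathbb R^q$ be atomless. Let $EU=0$ and $\|U\|_r\le C_1r$ for all $r\ge1$, where $C_1\ge1$. If $\nu(U)\le N$ and $N\ge e$, then*

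$$\lambda_{\rm PR}(U)\ge N^{-4}\exp\{-Cq^{1/4}(\log N)^{3/4}\},$$

*where $C$ depends only on $C_1$.*

No moment, density or smoothness condition is placed on $Y$. The theorem also applies at any structural dimension $d$. Under Condition 1, if $\nu(v^TX)\le N$ for every unit $v$ in a $d$-dimensional subspace, then the $d$th eigenvalue of $\Lambda_{\rm PR}$ obeys the same bound. The best bandwidth may differ between directions.

The proof has three steps.

1. The function $s\mapsto\{Ee^{-s\|Y_1-Y_2\|^2}\}^{-1/q}$ is concave. For $q\ge\log N$, it follows that a kernel with ratio $N$ has $\log(1/\sigma_\gamma)\lesssim\sqrt{q\log N}$.
2. Analytic continuation in $1/\gamma$ then produces a larger bandwidth whose eigenvalue is at least $e^{-C\rho}$.
3. A dimension-free inequality bounds $\lambda_{\rm PR}$ below by a power of the Gaussian eigenvalue at any bandwidth.

## 4 Lower bound on the price of projection

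### 4.1 Construction

Fix an even probability density $f$ whose characteristic function $\hat f$ is smooth and vanishes outside $[-1,1]$. For instance, normalize the square of the Fourier transform of a smooth even bump supported in $[-1/2,1/2]$. Such a density has moments of all orders.

**Example 1.** Let $X\sim N(0,I_p)$ and $Z=\beta^TX$. Take $\ell\ge1$, $\omega\ge2$ and $\tau,b\ge0$. Given $X$, draw $S$ from the density

$$\ell^{-1}f(s/\ell)\{1+\operatorname{sgn}(Z)\sin(\omega s)\}.$$

Independently draw a uniform sign $\epsilon$ and $\zeta\sim N(0,I_{q-1})$, and set

$$Y=(S+b\epsilon,\ \tau\zeta^T)^T.$$

Conditions 1–2 hold, and $E(\|X\|^2\mid Y)=p$. The two conditional laws of $S$ have characteristic functions that agree near zero, which is a classical device (Feller 1971, Chapter XV).

**Proposition 1.** *In Example 1, let $\chi$ be the norm of a standard normal vector in $\mathbb R^{q-1}$. For every $b$,*

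$$\lambda_{\rm PR}\le\ell^{-2}\,E\exp(-\omega\tau\chi/\sqrt2).\tag{1}$$

*For $b=0$ and for all sufficiently large $b$, the bandwidth $\gamma=1$ satisfies*

$$\nu_\gamma\le C_2\sqrt\ell\,\exp\{\omega^2+4(q-1)\tau^4\},\tag{2}$$

*where $C_2$ depends only on $f$.*

These two bounds show where the exponent comes from. The irrelevant coordinates have total length about $\tau\sqrt q$. They multiply the Gaussian kernel by an almost constant factor, so the kernel pays only for their fluctuation, of order $q\tau^4$. A random projection is blurred by their full length. A budget $\log N$ in (2) allows $\omega\asymp(\log N)^{1/2}$ and $\tau\sqrt q\asymp(q\log N)^{1/4}$, and the product of these is $\rho$.

The shift $b$ plays no role in (1). It only simplifies the analysis of the sample eigenvector.

### 4.2 Sample sizes

**Theorem 4.** *There is a constant $N_0$ with the following property. For $q\ge1$ and $N\ge N_0$, put*

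$$H=\max\{N^4,\ e^{\rho/15}\}.$$

*The parameters of Example 1 can be chosen so that $\nu_\gamma\le N$ at $\gamma=1$ and $\lambda_{\rm PR}\le C/H$. For this model and all $n,p\ge2$,*

$$R(\hat\beta_{\gamma=1})\le\frac{CNp}{n},\qquad E\cos^2\angle(\hat\beta_{\rm PR},\beta)\le C\Big(\frac1p+\frac pn+\frac n{pH}\Big).$$

Take $N=N_0$ and let $p,q\to\infty$. The kernel estimator is then consistent whenever $p=o(n)$, however fast $q$ grows. The projection estimator is asymptotically orthogonal to $\beta$ throughout the range $p\ll n\ll p\exp(cq^{1/4})$.

Let $\mathcal P(p,q,N)$ be the class of distributions with atomless $Y$ that satisfy Conditions 1–2 and $\nu(Z)\le N$. Let $n_{\rm PR}$ be the least $n_0$ such that $R(\hat\beta_{\rm PR})\le1/2$ for all $n\ge n_0$ and all members of this class. Define $n_{\rm G}$ in the same way for the Gaussian kernel estimator, with a bandwidth that may depend on the distribution.

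**Theorem 5.** *There are constants $p_0,N_0$ such that, for all $p\ge p_0$, $N\ge N_0$ and $q\ge1$,*

$$c\max\{N^4,e^{\rho/15}\}\le\frac{n_{\rm PR}}p\le N^4e^{C\rho},\qquad \frac{n_{\rm G}}p\le CN\big(\sqrt{q\log N}+\log N\big).$$

*Consequently*

$$\log(n_{\rm PR}/p)\asymp\log N+q^{1/4}(\log N)^{3/4},$$

*and $n_{\rm PR}=pN^{4+o(1)}$ if $q=o(\log N)$.*

Thus $n_{\rm PR}/p$ is polynomial in $N$ if and only if $q=O(\log N)$.

## 5 Extensions

### 5.1 Centred noise and other kernels

The estimators centre the predictors, so one may prefer to measure noise by the doubly centred kernel. With $K_{12}=K(Y_1-Y_2)$, put

$$\sigma_K^\circ=\|K_{12}-E(K_{12}\mid Y_1)-E(K_{12}\mid Y_2)+EK_{12}\|_2,\qquad\nu_K^\circ=\sigma_K^\circ/\lambda_K\le\nu_K.$$

**Proposition 2.** *Let $U$ satisfy the mean and moment assumptions of Theorem 3.*

*(i) For every $\gamma$, $\nu(U)\le Cq^{3/2}\nu_\gamma^\circ(U)^3$.*

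*(ii) If $K(y)=\int e^{-s\|y\|^2}\Pi(ds)$ for a probability measure $\Pi$ on $(0,\infty)$, then $\nu(U)\le C\sqrt q\,\nu_K(U)^2$.*

*(iii) Let $X$ be normal, assume Condition 2, and let $\beta,v,w$ be orthonormal. For $n\ge4$, every kernel $K$ and every real $t$,*

$$E\{v^T(\hat\Lambda_K-t\hat\Sigma)w\}^2\ge(\sigma_K^\circ)^2/(6n^2).$$

Part (iii) gives the centred ratio a direct meaning. When $n<\nu_K^\circ/3$, a pure noise entry of the matrix exceeds the signal in root mean square, even after removing any multiple of $\hat\Sigma$.

Part (ii) covers the Laplace and rational quadratic kernels, the other two used by LZL. Suppose $N\ge q$. If the class in Theorem 5 is defined by the centred Gaussian ratio, or by the uncentred ratio of the best scale mixture, it lies between $\mathcal P(p,q,N)$ and $\mathcal P(p,q,CN^{9/2})$. The order of $\log(n_{\rm PR}/p)$ is therefore unchanged.

Theorem 3 has no analogue for arbitrary translation-invariant kernels. In Example 1 with $b=\tau=0$, the kernel $K(y)=\cos(\omega y_1)$ has $\nu_K\le2\pi$ by (A.9), while $\lambda_{\rm PR}\le\ell^{-2}\to0$.

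### 5.2 ICVI matrices

The inverse conditional variance independence (ICVI) matrices of LZL replace $X_1X_2^T$ by $(X_1X_1^T-I)(X_2X_2^T-I)$.

**Proposition 3.** *Assume Conditions 1–2 and $\operatorname{Var}(X\mid Z)=I-\beta\beta^T$. The two ICVI matrices equal $\lambda_{\rm PR}(Z^2-1)\beta\beta^T$ and $\lambda_K(Z^2-1)\beta\beta^T$. For all sufficiently large $N$ and every $q$, the infimum of $\lambda_{\rm PR}(Z^2-1)$ over such models with $\nu(Z^2-1)\le N$ lies between $N^{-4}e^{-C\rho}$ and $C/H$.*

## 6 Discussion

The common rate $\sqrt{p/n}$ for the two sample matrices conceals a large difference between their eigenvectors. In the worst case, avoiding the bandwidth costs a fourth power of $N$ when $q=o(\log N)$, and a stretched exponential in $q$ when $q$ is large.

The results have several limitations.

- The constants multiplying $\rho$ in the two bounds do not match.
- The bandwidth in $n_{\rm G}$ is an oracle choice, although the lower bound uses only $\gamma=1$.
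- The comparison class is defined by a second moment. We do not claim that it contains every model in which a kernel estimator succeeds at a given sample size.
- The risk bounds are for structural dimension one. The statements for higher dimension and for ICVI concern population eigenvalues.
- We describe the worst case, and do not compute the gap in Example 3 of LZL, where $q=4$.

## Appendix: Proofs

Let $\xi\sim N(0,I_q)$ be independent of the data, and put $M_\xi(t)=E\{UI(\xi^TY\le t)\mid\xi\}$. For nonzero $x,y$,

$$P(\xi^Tx\le0,\ \xi^Ty\le0)=\frac12-\frac{\operatorname{ang}(x,y)}{2\pi}$$

(Escanciano 2006). Since $EU=0$, this gives

$$\lambda_{\rm PR}(U)=2\pi\,E\{M_\xi(\xi^TY_3)^2\}.\tag{A.1}$$

As $Y_1\ne Y_2$ almost surely, $\xi^TY$ is atomless for almost every $\xi$.

Write $\varepsilon_n=\|\hat\Sigma-I\|$. Under Condition 1 and for $n\ge p$,

$$E\|\bar X\|^4\le Cp^2/n^2,\qquad E\varepsilon_n^2\le Cp/n.\tag{A.2}$$

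The second bound follows from the first and Theorem 4.6.1 of Vershynin (2018). In particular, $P(\varepsilon_n>1/2)\le Cp/n$. On the complementary event, $\hat\Sigma^{-1/2}$ turns every vector by an angle of at most $C\varepsilon_n$.

We also use an elementary perturbation bound. Suppose a rank-one operator of norm $s$, with range spanned by $x$, is perturbed by $\mathcal E$. Then a leading left singular vector $w$ of the sum satisfies

$$\sin\angle(w,x)\le2\|\mathcal E\|/s.\tag{A.3}$$

Indeed, the leading singular value $s'$ is at least $s-\|\mathcal E\|$, and projecting off $x$ gives $s'\sin\angle(w,x)\le\|\mathcal E\|$. The same argument applies to the leading eigenvector when a positive rank-one matrix is perturbed symmetrically.

### Proof of Theorem 1

Drop the subscript $K$. Let $m(Y)=E(Z\mid Y)$, let $\mathcal T$ be the integral operator of $K$ on $L^2(P_Y)$, and put $h=\mathcal Tm$. Then $\mathcal T$ is positive, $\|\mathcal T\|\le\sigma\le1$ and $\lambda=\langle m,\mathcal Tm\rangle$. Hence

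$$\lambda\le\sigma,\qquad|h|\le1,\qquad Eh^2\le\sigma\lambda,\qquad(Eh)^2\le\sigma\lambda.$$

Put $\delta=B\nu p/n$. We may assume $\delta\le1$, which implies $p\le n$. We claim that

$$E\{K_{12}^2\|X_1\|^2\|X_2\|^2\}\le CB^2p^2\sigma^2,\quad E\{K_{12}^2\|X_1\|^2\}\le CBp\sigma^2,\quad E\{h(Y)^2\|X\|^2\}\le CBp\sigma\lambda.\tag{A.4}$$

For the second choice of $B$, condition on the responses. For the first, take $r=2\log(e/\lambda)$. If $0\le W\le1$, $EW\le w$ and $w\ge\lambda^2$, then Hölder's inequality gives $E(WV)\le w^{1-1/r}\|V\|_r\le ew\|V\|_r$. Apply this with $W=K_{12}^2$ or $W=h^2$, using $\big\|\|X\|^2\big\|_r\le2C_0^2pr$.

Let $T_2,T_1,T_0$ be the averages over $i\ne j$ of $X_iX_j^TK_{ij}$, $X_iK_{ij}$ and $K_{ij}$. The matrix

$$\tilde\Lambda=\frac n{n-1}\Big(\hat\Lambda_K-\frac{\hat\Sigma}n\Big)=T_2-T_1\bar X^T-\bar XT_1^T+T_0\bar X\bar X^T$$

has the same leading eigenvector relative to $\hat\Sigma$ as $\hat\Lambda_K$. The variance formula for U-statistics and (A.4) give

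$$E\|T_2-\Lambda_K\|_F^2\le C\Big(\frac{Bp\sigma\lambda}n+\frac{B^2p^2\sigma^2}{n^2}\Big)\le C\lambda^2\delta,\qquad E\|T_1-ET_1\|^2\le\frac{CBp\sigma^2}n.$$

Also $\|ET_1\|^2=(Eh)^2\le\sigma\lambda$ and $ET_0^2\le\sigma^2$. Therefore $\|\tilde\Lambda-\Lambda_K\|/\lambda\le x_1+2x_2+2x_3+x_4$, where

$$x_1=\frac{\|T_2-\Lambda_K\|}\lambda,\quad x_2=\frac{\|ET_1\|\|\bar X\|}\lambda,\quad x_3=\frac{\|T_1-ET_1\|\|\bar X\|}\lambda,\quad x_4=\frac{|T_0|\|\bar X\|^2}\lambda.$$

By (A.2) and the Cauchy–Schwarz inequality, each of $Ex_1^2$, $Ex_2^2$, $Ex_3$ and $Ex_4$ is at most $C\delta$.

On $\{\varepsilon_n\le1/2\}$, apply (A.3) to $\hat\Sigma^{-1/2}\tilde\Lambda\hat\Sigma^{-1/2}$. This gives

$$\sin\angle(\hat\beta_K,\beta)\le C(x_1+x_2+x_3+x_4+\varepsilon_n).$$

The result follows from $\sin^2\le1$ and $\min(1,x^2)\le x$. ∎

### Proof of Theorem 2

Put $I_{ik}=I(\xi^TY_i\le\xi^TY_k)$. For $k\notin\{i,j\}$,

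$$\operatorname{ang}(Y_i-Y_k,Y_j-Y_k)=\pi E_\xi(I_{ik}-I_{jk})^2.$$

For $i\ne j$, the terms $k=i$ and $k=j$ together contribute exactly $1$ to $\sum_k(I_{ik}-I_{jk})^2$. Hence

$$\sum_k\operatorname{ang}(Y_i-Y_k,Y_j-Y_k)=\pi E_\xi\sum_k(I_{ik}-I_{jk})^2-\pi I(i\ne j).$$

Give functions $t(\xi,k)$ the squared norm $n^{-1}\sum_kE_\xi t(\xi,k)^2$, and define an operator into $\mathbb R^p$ by

$$\hat At=\frac1{n^2}\sum_{i,k}\tilde X_i\,E_\xi\{I_{ik}\,t(\xi,k)\}.$$

Since $\sum_i\tilde X_i=0$,

$$\hat\Lambda_{\rm PR}=2\pi\hat A\hat A^*-\pi n^{-2}\hat\Sigma.$$

So $\hat\beta_{\rm PR}$ is a leading eigenvector of $\hat\Sigma^{-1}\hat A\hat A^*$.

Take $U=Z$, set $\alpha(\xi,k)=M_\xi(\xi^TY_k)$, and define $At=\langle\alpha,t\rangle\beta$. For a unit vector $v$, put $V_i=v^TX_i$ and $\mu_k=(v^T\beta)\alpha(\xi,k)$. Then

$$\{(\hat A-A)^*v\}(\xi,k)=\frac1n\sum_{i\ne k}(V_iI_{ik}-\mu_k)+\frac{V_k-\mu_k}n-\frac{\bar V}n\sum_iI_{ik}.$$

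Given $(\xi,Y_k)$, the summands in the first term are independent and centred. The three terms have $L^2$ norms at most $n^{-1/2}$, $2/n$ and $n^{-1/2}$. Thus

$$E\|(\hat A-A)^*v\|^2\le16/n,\qquad E\|\hat A-A\|^2\le16p/n.\tag{A.5}$$

By (A.1), $\|\alpha\|^2$ is an average of $n$ independent $[0,1]$-valued variables with mean $\lambda_{\rm PR}/(2\pi)$. It is less than half its mean with probability at most $8\pi/(n\lambda_{\rm PR})$. Outside this event, and when $\varepsilon_n\le1/2$, applying (A.3) to $\hat\Sigma^{-1/2}\hat A$ gives

$$\sin\angle(\hat\beta_{\rm PR},\beta)\le C\big(\|\hat A-A\|\lambda_{\rm PR}^{-1/2}+\varepsilon_n\big).$$

For $n\ge p$, the theorem follows from (A.2), (A.5) and $\lambda_{\rm PR}\le2\pi$. For $n<p$ it is trivial. ∎

### Proof of Theorem 3

Put

$$D=\|Y_1-Y_2\|^2,\qquad g(s)=E(U_1U_2e^{-sD}),\qquad\psi(s)=\log Ee^{-sD}.$$

Then $\lambda_\gamma=g(1/\gamma)$ and $\sigma_\gamma=e^{\psi(2/\gamma)/2}$. The function $\psi$ is convex and decreasing, with $\psi(0)=0$. The Fourier representation

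$$g(s)=(4\pi s)^{-q/2}\int\big|E(Ue^{iu^TY})\big|^2e^{-\|u\|^2/(4s)}\,du\tag{A.6}$$

shows that $g\ge0$ and that $s^{q/2}g(s)$ is nondecreasing.

We need three lemmas. The first combines the argument for Agmon's inequality with a random-partition representation of the Laplace kernel, in the spirit of Rahimi and Recht (2007).

**Lemma A.1.** *If $EU=0$ and $EU^2\le1$, then for every $t>0$,*

$$\frac1t\int_0^tg(s)\,ds\le16\,\lambda_{\rm PR}(U)^{1/2},\qquad g(t)\le8\,\lambda_{\rm PR}(U)^{1/4}.$$

*Proof.* Fix $\xi$ such that $T=\xi^TY$ has a continuous distribution function $F_T$. Put $\mathcal M(v)=E\{UI(F_T(T)\le v)\}$. This function is absolutely continuous and satisfies $\int_0^1\mathcal M'^2\le1$ and $\mathcal M(F_T(x))=M_\xi(x)$.

For real $x,y$ we have $(x-y)^2\le2\big|x|x|-y|y|\big|$, and $\mathcal M|\mathcal M|$ has derivative $2|\mathcal M|\mathcal M'$. Hence, for every partition of the line into intervals $J$,

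$$\sum_J[E\{UI(T\in J)\}]^2\le4\int_0^1|\mathcal M\mathcal M'|\le4\Big(\int_0^1\mathcal M^2\Big)^{1/2}.$$

Cut the line at the points of a Poisson process of rate $\sqrt t$. Two points $x,y$ share an interval with probability $e^{-\sqrt t|x-y|}$. So the left side has mean $E(U_1U_2e^{-\sqrt t|T_1-T_2|})$.

The spectral density of $e^{-x^2/2}$ is at most twice that of $e^{-|x|}$, because $\sqrt{\pi/2}\,(1+w^2)e^{-w^2/2}\le2$. Therefore

$$E\big(U_1U_2e^{-t(T_1-T_2)^2/2}\big)\le8\Big(\int_0^1\mathcal M^2\Big)^{1/2}.$$

Averaging over $\xi$ and using (A.1) and Jensen's inequality gives

$$E\{U_1U_2(1+tD)^{-1/2}\}\le8\{\lambda_{\rm PR}(U)/(2\pi)\}^{1/2}.$$

The left side equals $\pi^{-1/2}\int_0^\infty v^{-1/2}e^{-v}g(vt)\,dv$, which is at least $(e\sqrt\pi)^{-1}\int_0^1g(vt)\,dv$. Since $8e/\sqrt2<16$, the first claim follows.

For the second claim, let $\eta=g(t)\le1$. Since $|g'(s)|\le1/(es)$, we have $g\ge\eta/2$ on $[(1-\eta/2)t,t]$. Thus $\eta^2/4\le16\lambda_{\rm PR}(U)^{1/2}$. ∎

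The second lemma resembles the concavity of entropy power (Costa 1985). The dimension enters through the same trace inequality as in Villani's (2000) proof of that result.

**Lemma A.2.** *The function $F=e^{-\psi/q}$ is concave on $[0,\infty)$. Consequently,*

$$\psi(2s)-2\psi(s)\ge\tfrac14\min\{\psi(s)^2/q,\ |\psi(s)|\},\qquad e^{\psi(s)}\le2^qe^{\psi(2s)}.$$

*Proof.* Fix $s>0$. Let $E_s$ denote expectation under the law of $(Y_1,Y_2,V)$ proportional to

$$e^{-2s\|y_1-v\|^2-2s\|y_2-v\|^2}\,P_Y(dy_1)\,P_Y(dy_2)\,dv.$$

Integrating out $v$ leaves the product law tilted by $e^{-sD}$. Thus $\psi'(s)=-E_sD$ and $\psi''(s)=\operatorname{Var}_sD$.

Given $V$, the vectors $Y_1,Y_2$ are independent and identically distributed, with all moments finite. Centre them at their conditional mean, and call their conditional covariance $\Gamma$. The three terms of $D=\|Y_1\|^2+\|Y_2\|^2-2Y_1^TY_2$ are then conditionally uncorrelated, so

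$$\operatorname{Var}_s(D\mid V)\ge4\operatorname{tr}\Gamma^2\ge\frac{4(\operatorname{tr}\Gamma)^2}q=\frac{E_s(D\mid V)^2}q.$$

Averaging over $V$ gives $\psi''\ge\psi'^2/q$. This is the inequality $F''\le0$, and $F$ is continuous at zero.

As $F(0)=1$, concavity gives $F(2s)\le2F(s)-1$, which implies the last claim. With $x=|\psi(s)|/q$, it also gives

$$\frac{\psi(2s)-2\psi(s)}q\ge2x-\log(2e^x-1)=-\log\{1-(1-e^{-x})^2\}.$$

This is at least $x^2/4$ for $x\le1$, and at least $x-\log2\ge x/4$ for $x\ge1$. ∎

**Lemma A.3.** *Let $\|U\|_4\le1$ and $\nu_\gamma(U)\le e^L$. Then $\log(1/\sigma_\gamma)\le\max\{4\sqrt{qL},16L\}$.*

*Proof.* Rescale $Y$ so that $\gamma=1$, and put $a=\log(1/\sigma_\gamma)=-\psi(2)/2$. For complex $z$ with $x=\operatorname{Re}z>0$, Hölder's inequality gives

$$|g(z)|\le\exp\{\tfrac34\psi(4x/3)\}.\tag{A.7}$$

Since $g(1)\ge e^{-a-L}$, convexity yields

$$-\tfrac43(a+L)\le\psi(4/3)\le\tfrac23\psi(1)-\tfrac23a.$$

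Thus $\psi(1)\ge-a-2L$, and so $\psi(2)-2\psi(1)\le4L$. Lemma A.2 now gives $|\psi(1)|\le\max\{4\sqrt{qL},16L\}$. Finally, $a\le|\psi(1)|$ by convexity. ∎

We now prove the theorem. Divide $U$ by $4C_1$, so that $\|U\|_r\le r/4$, and choose a bandwidth whose ratio is within a factor two of the infimum. These steps change $N$ and $\lambda_{\rm PR}(U)$ by constant factors, which are absorbed in $e^{C\rho}$ because $\rho\ge1$. Angles are scale invariant, so we may assume that $\nu_\gamma(U)\le N$ at $\gamma=1$. Put

$$L=\log N\ge1,\qquad a=-\psi(2)/2,\qquad a_*=\max\{4\sqrt{qL},16L\}.$$

Lemma A.3 gives $a\le a_*$.

**Case 1: $q\ge L$.** Convexity gives $\psi(s)\le-as$ on $[0,2]$. By (A.7), the analytic function $G(z)=e^{az}g(z)$ therefore satisfies

$$|G(z)|\le1\quad(0<\operatorname{Re}z\le3/2),\qquad G(1)\ge e^{-L}.$$

Fix $t\in(0,1]$, and define on the strip $0\le\operatorname{Re}w\le\pi/2$

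$$z(w)=\frac{3t}{2t+3\sin w}.$$

On this strip $\operatorname{Re}\sin w\ge0$, so $0<\operatorname{Re}z(w)\le3/2$. Thus $G(z(w))$ is analytic and bounded by one. On the right edge $\sin w$ is real and at least one, so $z(w)\in(0,t)$. Also $z(w_0)=1$ at $w_0=\arcsin(t/3)$.

Let $G_*=\sup_{0<s<t}G(s)\le1$. Hadamard's three-lines theorem gives

$$e^{-L}\le G(1)\le G_*^{2w_0/\pi}\le G_*^{t/5}.$$

Hence

$$\sup_{s>0}g(s)\ge\exp(-a_*t-5L/t).\tag{A.8}$$

Take $t=\sqrt{5L/a_*}<1$. Since $a_*\le16\sqrt{qL}$, the right side of (A.8) is $\exp(-2\sqrt{5a_*L})\ge e^{-18\rho}$. Lemma A.1 gives $\lambda_{\rm PR}(U)\ge8^{-4}e^{-72\rho}$.

**Case 2: $q<L$.** Now $a\le16L$. Hölder's inequality with exponent $r=4L$ and Lemma A.2 give

$$g(1)\le L^2\big(Ee^{-D}\big)^{1-1/r}\le L^2\big(2^qe^{-2a}\big)^{1-1/r}\le e^8L^22^qe^{-2a}\le e^8L^22^qN^2g(1)^2.$$

So $g(1)\ge e^{-8}2^{-q}L^{-2}N^{-2}$. By (A.6), $g\ge2^{-q/2}g(1)$ on $[1,2]$. The first inequality of Lemma A.1, with $t=2$, gives

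$$\lambda_{\rm PR}(U)\ge c\,8^{-q}L^{-4}N^{-4}.$$

In this case $q\le\rho$ and $\log L\le L^{3/4}\le\rho$, which completes the proof. ∎

### Proof of Proposition 1

Write $u=(u_1,u_-)$ and $q_0=q-1$. The marginal density of $S$ is $\ell^{-1}f(s/\ell)$, and $E(Z\mid S)=\kappa\sin(\omega S)$ with $\kappa=\sqrt{2/\pi}$. Therefore

$$\mu(u):=E(Ze^{iu^TY})=\frac\kappa{2i}\big\{\hat f(\ell(u_1+\omega))-\hat f(\ell(u_1-\omega))\big\}\cos(bu_1)\,e^{-\tau^2\|u_-\|^2/2}.\tag{A.9}$$

This vanishes unless $\big||u_1|-\omega\big|\le1/\ell$. In that case $1\le\omega/2\le|u_1|\le2\omega$.

**Step 1: The projection eigenvalue.** For $\xi_1\ne0$, the function $w\mapsto\mu(w\xi)$ is smooth and compactly supported away from zero. Fourier inversion gives

$$M_\xi(t)=\frac i{2\pi}\int e^{-iwt}\mu(w\xi)\,\frac{dw}w.$$

Substitute $u_1=w\xi_1$ and use $\int|\hat f|\le2$ to obtain

$$|M_\xi(t)|\le\frac1{\pi\ell}\exp\Big(-\frac{\tau^2\omega^2\|\xi_-\|^2}{8\xi_1^2}\Big).$$

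Now (1) follows from (A.1) and the identity $E\exp\{-x^2/(2\xi_1^2)\}=e^{-x}$ for $x\ge0$.

**Step 2: The kernel ratio.** Take $\gamma=1$. By (A.6) and (A.9),

$$\lambda_\gamma\ge c\,(1+4\tau^2)^{-q_0/2}e^{-\omega^2}\int\hat f(\ell(u-\omega))^2\cos^2(bu)\,du.$$

The integral equals $\ell^{-1}\int\hat f^2$ at $b=0$. By the Riemann–Lebesgue lemma, it tends to half that value as $b\to\infty$.

The density of $S+b\epsilon$ is at most $1/(\pi\ell)$, so $\sigma_\gamma^2\le\ell^{-1}(1+8\tau^2)^{-q_0/2}$. Finally,

$$\Big\{\frac{(1+4\tau^2)^2}{1+8\tau^2}\Big\}^{q_0/4}\le(1+16\tau^4)^{q_0/4}\le e^{4q_0\tau^4}.$$

Combining these bounds proves (2). ∎

### Proof of Theorem 4

**Step 1: Choice of parameters.** Let $L=\log N$. Take $N_0$ so large that $L\ge16$ and $N\ge\max(C_2^2,C_2e^4)$. In both cases below, $b$ is chosen last and sufficiently large.

If $H=N^4$, take $\omega=2$, $\tau=0$ and $\ell=N^2/(C_2e^4)^2$. Proposition 1 gives $\nu_\gamma\le N$ and $\lambda_{\rm PR}\le CN^{-4}$.

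Otherwise $\rho>60L$, so $q_0=q-1\ge L$. Take

$$\ell=1,\qquad\omega=\tfrac12\sqrt L,\qquad\tau=\tfrac12(L/q_0)^{1/4}.$$

Then (2) gives $\nu_\gamma\le C_2\sqrt N\le N$. Chernoff's bound gives $P(\chi\le\sqrt{q_0}/2)\le e^{-q_0/4}$, so (1) yields

$$\lambda_{\rm PR}\le e^{-q_0/4}+\exp\{-q_0^{1/4}L^{3/4}/(8\sqrt2)\}\le2e^{-\rho/15}.$$

In both cases the kernel risk bound is Theorem 1 with $B=1$.

**Step 2: The noise in the projection matrix.** We may assume $n\ge p$. Apply the operator $\hat A$ from the proof of Theorem 2 to the unit function $t(\xi,k)=\operatorname{sgn}(\xi_1)$. The angle formula gives $\hat At=n^{-1}\sum_ic_i\tilde X_i$, where

$$c_i=\frac1{\pi n}\sum_{k\ne i}\theta_{ik},\qquad\theta_{ik}=\arcsin\frac{e_1^T(Y_k-Y_i)}{\|Y_k-Y_i\|}.$$

By antisymmetry $\sum_ic_i=0$, so $\hat At=n^{-1}\sum_ic_iX_i$. With $\eta_i=\operatorname{sgn}(e_1^TY_i)$,

$$\Big(\frac1n\sum_ic_i^2\Big)^{1/2}\ge-\frac1n\sum_i\eta_ic_i=\frac1{\pi n^2}\sum_{i\ne k}|\theta_{ik}|\,I(\eta_i\ne\eta_k).$$

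As $b\to\infty$, the mean of each summand tends to $\pi/4$. Choose $b$, independently of $n$ and $p$, so that this mean is at least $\pi/5$. The right side is then $(n-1)/n$ times a bounded U-statistic, and has mean at least $1/10$ and variance at most $C/n$. It exceeds $1/20$ with probability at least $1-C/n$.

The components of the $X_i$ orthogonal to $\beta$ are standard normal and independent of the responses. Given the responses, the part of $\hat At$ orthogonal to $\beta$ thus has squared norm distributed as $n^{-2}(\sum_ic_i^2)\chi^2_{p-1}$. It follows that

$$P(\|\hat A\|^2<cp/n)\le C/n+C/p.\tag{A.10}$$

**Step 3: The eigenvector.** Normalize $\hat\beta=\hat\beta_{\rm PR}$ by $\hat\beta^T\hat\Sigma\hat\beta=1$, and let $\hat s$ be the largest eigenvalue of $\hat\Sigma^{-1}\hat A\hat A^*$. The spectral decomposition gives $\hat A\hat A^*\succeq\hat s\,\hat\Sigma\hat\beta\hat\beta^T\hat\Sigma$. Hence

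$$(\beta^T\hat\Sigma\hat\beta)^2\le\|\hat A^*\beta\|^2/\hat s.$$

When $\varepsilon_n\le1/2$, we have $\hat s\ge\frac23\|\hat A\|^2$ and $\|\hat\beta\|^2\ge\frac23$. Therefore

$$|\cos\angle(\hat\beta,\beta)|\le\frac{3\|\hat A^*\beta\|}{2\|\hat A\|}+\varepsilon_n.$$

By (A.1) and (A.5), $E\|\hat A^*\beta\|^2\le\lambda_{\rm PR}/\pi+32/n$. Together with (A.2) and (A.10), this gives

$$E\cos^2\angle(\hat\beta,\beta)\le C\Big(\frac{n\lambda_{\rm PR}+1}p+\frac pn\Big).$$

The claim follows from $\lambda_{\rm PR}\le C/H$. ∎

### Proof of Theorem 5

The upper bound on $n_{\rm PR}$ follows from Theorems 2 and 3.

For the lower bound, take $n=\lfloor c'pH\rfloor$ in Theorem 4. Choose $c'$ small, and then $p_0$ and $N_0$ large. The bound on $E\cos^2$ is then below $1/2$, so $n_{\rm PR}>n$.

For $n_{\rm G}$, choose $\gamma$ with $\nu_\gamma\le2N$. Lemma A.3, applied to $Z/(2C_0)$, and the inequality $\lambda_\gamma\ge\sigma_\gamma/(2N)$ give

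$$\log(e/\lambda_\gamma)\le C\big(\sqrt{q\log N}+\log N\big).$$

Now apply Theorem 1. The last assertion holds because $\rho/\log N=(q/\log N)^{1/4}$. ∎

### Proof of Proposition 2

In (i) and (ii), rescale $U$ so that $\|U\|_4\le1$. All ratios are then at least one, and we may assume that the right sides are finite.

**(i)** Take $\gamma=1$. Move the origin to a maximizer of $y\mapsto Ee^{-\|Y-y\|^2}$, which exists because this function is continuous and vanishes at infinity. Put $V=1-e^{-\|Y\|^2}$ and $\theta=EV>0$. Then

$$E(Ye^{-\|Y\|^2})=0,\qquad EK_{12}\le1-\theta.$$

The kernel has the unit feature map

$$\phi(y)=e^{-\|y\|^2}\big((\sqrt2y)^{\otimes j}/\sqrt{j!}\big)_{j\ge0}.$$

The numbers $\sigma_\gamma$ and $\sigma_\gamma^\circ$ are the Hilbert–Schmidt norms of the second-moment and covariance operators of $\phi(Y)$. The triangle inequality gives $\sigma_\gamma\le\sigma_\gamma^\circ+EK_{12}$.

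Suppose first that $\theta>1/2$. Then $|\psi(1)|\ge\log2$, and Lemma A.2 gives $EK_{12}\le\sigma_\gamma\exp\{-(\log2)^2/(8q)\}$. Thus $\sigma_\gamma^\circ\ge\sigma_\gamma/(20q)$, and $\nu\le20q\,\nu_\gamma^\circ$.

Now suppose that $\theta\le1/2$. Since $\|Y\|^2\ge V$, the first $q+1$ coordinates of $\phi(Y)$ have total variance at least

$$E\{V^2+2V(1-V)^2\}-\theta^2\ge\tfrac78\theta-\theta^2\ge\tfrac38\theta.$$

Hence $\sigma_\gamma^\circ\ge3\theta/(8\sqrt{q+1})$, and

$$g(1)=\|E\{U\phi(Y)\}\|^2\ge\eta\theta,\qquad\eta=\frac3{8\nu_\gamma^\circ\sqrt{q+1}}.$$

Put $t=\eta^2/(128\theta)$. If $t<1$, then $g(1)\ge\eta^3/128$. If $t\ge1$, define

$$r(y)=\phi(y)-\big(1,\sqrt2\,ye^{-t\|y\|^2},0,\dots\big).$$

With $x=\|Y\|^2$,

$$\|r(Y)\|^2=2V-4xe^{-(1+t)x}+2xe^{-2tx}\le2V\{1-(1-V)^{1+t}\}\le2V\min(1,2tV).$$

Hölder's inequality with exponents $4,2,4$ gives

$$\|E\{Ur(Y)\}\|\le\sqrt{2\theta}\,(2t\theta)^{1/4}=\tfrac12\sqrt{\eta\theta}.$$

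Since $EU=0$, it follows that $2\|E(UYe^{-t\|Y\|^2})\|^2\ge\eta\theta/4$. Keeping only the degree-one features at bandwidth $1/t$, we obtain

$$g(t)\ge2t\,\|E(UYe^{-t\|Y\|^2})\|^2\ge\eta^3/512.$$

Every noise level is at most one, so $\nu\le512/\eta^3$ for either range of $t$.

**(ii)** For $j\ge0$, let $J_j=\{s>0:j\le-\psi(2s)<j+1\}$. Since $\psi$ is decreasing,

$$\sigma_K^2=\iint e^{\psi(s+t)}\,\Pi(ds)\,\Pi(dt)\ge e^{-1}\sum_j\Pi(J_j)^2e^{-j}.$$

For $s\in J_j$, Lemma A.3 gives $\log\nu_{1/s}\ge L_j:=\min\{j^2/(64q),\,j/32\}$. Also $\nu_{1/s}\ge\nu$, so $g(s)\le\nu^{-1/2}e^{-j/2-L_j/2}$. The Cauchy–Schwarz inequality gives

$$\lambda_K^2=\Big(\int g\,d\Pi\Big)^2\le\frac{e\,\sigma_K^2}\nu\sum_je^{-L_j}\le\frac{C\sqrt q\,\sigma_K^2}\nu.$$

**(iii)** Let $Q$ be the $n\times n$ centring matrix, and put $W=Q\{(K_{ij})-ntI\}Q$. The entry in question is $n^{-2}G_1^TWG_2$, where $G_1,G_2$ are independent standard normal vectors, independent of $W$. Its second moment is $n^{-4}E\|W\|_F^2$.

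The variable

$$W_{13}-W_{14}-W_{23}+W_{24}=K_{13}-K_{14}-K_{23}+K_{24}$$

has second moment $4(\sigma_K^\circ)^2$. By exchangeability, $EW_{12}^2\ge(\sigma_K^\circ)^2/4$. Summing over the $n(n-1)$ off-diagonal entries proves the claim. ∎

### Proof of Proposition 3

The assumptions give $E(XX^T-I\mid Y)=E(Z^2-1\mid Y)\beta\beta^T$, which proves the first assertion. Since $\|Z^2-1\|_r\le3C_0^2r$, Theorem 3 gives the lower bound on the eigenvalue.

For the upper bound, replace $\operatorname{sgn}(Z)$ in Example 1 by $\operatorname{sgn}(|Z|-z_0)$, where $z_0$ is the median of $|Z|$. The law of $Y$ is unchanged, and

$$E(Z^2-1\mid S)=\kappa'\sin(\omega S),\qquad\kappa'=E\{Z^2\operatorname{sgn}(|Z|-z_0)\}\in(0,1).$$

So (A.9) holds for $U=Z^2-1$ with $\kappa'$ in place of $\kappa$. Proposition 1 and Step 1 of the proof of Theorem 4 then apply with different constants. ∎
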